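\documentclass[authoryear,preprint,3p,times,12pt]{elsarticle}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\Var}{Var}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\one}{\mathbf{1}}
\journal{arXiv}

\begin{document}
\begin{frontmatter}

\title{Strong Consistency of SIMEX in General Regression Models with a Conditionally Poisson Covariate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper studies regression when a covariate $X_i$ is seen only through a Poisson count with mean $A_iX_i$, where the area $A_i$ is known. Yang, Lesperance and Nathoo proved strong consistency of a simulation-extrapolation (SIMEX) estimator in simple linear regression with equal areas, under three assumptions on the existence and interchange of limits. We remove these assumptions, and show that their Gaussian pseudo-errors fail already in quadratic regression. Using binomial thinning instead, we obtain a SIMEX estimator that is strongly consistent for every continuous loss satisfying the classical conditions for error-free data, and also in the Cox model. The one further requirement is that $\sum_i e^{-c/A_i}=\infty$ for all $c>0$, and no estimator can do with less in this generality. For linear regression the exact condition is $\sum_i\min(A_i,1)^2=\infty$. For logistic regression we find the optimal exponent of convergence. With a common area $A$ and no moment assumption on the covariate, the root-$N$ rate is attainable when the slope satisfies $|\beta|<3A$, and a power of $N$ is lost when $|\beta|>3A$.
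\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec1}

Regression coefficients are biased when a noisy surrogate takes the place of a covariate \citep{Carroll2006}. In tissue microarray studies, the covariate is the density $X_i$ of a marker and the surrogate is the number $W_i$ of markers in a small core of area $A_i$. The count is naturally modelled as Poisson with mean $A_iX_i$, so the error is discrete and its variance depends on the unobserved covariate. We ask in which regression models, and for which areas, the bias can be removed.

The SIMEX method of \citet{Cook1994} adds error to the data, follows its effect on the fit, and extrapolates back to zero error. Its classical theory \citep{Stefanski1995,Carroll1996} concerns additive Gaussian error and gives exact consistency when the extrapolant is correctly specified. There are versions for misclassification \citep{Kuchenhoff2006} and for non-Gaussian additive error \citep{Spicker2021}. \citet{Woolsey2025} reduce the bias caused by non-Gaussian additive error with hypercomplex pseudo-errors.

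For Poisson surrogates, \citet{Li2004} derive a corrected score in linear regression. The closest work is that of \citet{Yang2025}, whose POI-SIMEX adds Gaussian pseudo-errors to the counts. Their Theorem 3.1 gives strong consistency in simple linear regression with $A_i=1$. Besides a moment condition (R4), it assumes three conditions (R1)--(R3) on the existence and interchange of limits, which are not verified there. They name a more general theory, including the Cox model, as future work.

Outside SIMEX, identically distributed data from a fully parametric response model can be treated by mixture maximum likelihood, which is consistent under the conditions of \citet{Kiefer1956}. \citet{Tsiatis2004} construct root-$N$ estimators in such models under regularity conditions, and for logistic regression with Gaussian error the conditional score of \citet{Stefanski1987} has that rate. These results do not say how small the areas may be, or when a root-$N$ estimator exists under Poisson error.

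Our contributions are the following: 1) the theorem of \citet{Yang2025} holds without (R1)--(R3), but Gaussian pseudo-errors give the wrong limit in quadratic regression; 2) a SIMEX estimator based on thinning is strongly consistent for general losses and in the Cox model, under a condition on the areas that is also necessary for general losses; 3) for linear regression, a weaker condition on the areas is necessary and sufficient; 4) for logistic regression, we determine the optimal exponent of convergence at every slope. The second item, Theorem~\ref{thm:main}, is the main result.

Several ideas are borrowed. Extrapolating Poisson counts to a larger exposure, and taming the result by a summation method, go back to \citet{Good1956} and \citet{Efron1976}; see also \citet{Orlitsky2016}. \citet{Polyanskiy2019} obtain sharp exponents for that problem by complex analysis. \citet{Novick2002} average the estimating function over pseudo-data before solving it, as we do with the loss. Our condition on the areas parallels the consistency condition of \citet{Delaigle2008} for deconvolution with heteroscedastic additive error.

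Section~\ref{sec2} describes the model and the two kinds of pseudo-data. Section~\ref{sec3} proves the consistency theorems. Section~\ref{sec4} works out the example of logistic regression, and Section~\ref{sec5} discusses what remains open.

\section{Poisson Error Model and SIMEX Algorithms}\label{sec2}

\subsection{Model assumptions}

For subject $i$, let $D_i$ collect everything observed without error: the response $Y_i$, other covariates $Z_i$, and any censoring indicator. The pairs $(D_i,X_i)$ are identically distributed with $X_i>0$, subjects are independent, and
\begin{equation}\label{eq:model}
W_i\mid D_i,X_i\ \sim\ \text{Poisson}(A_iX_i),\qquad i=1,2,\dots,
\end{equation}
where the $A_i>0$ are known constants. We observe $(D_i,W_i)$ for $i\le N$. The target $\theta_0$ minimizes
\[
L(\theta)=E[\ell(D,X;\theta)]
\]
over $\Theta\subset\mathbb R^d$, where $\ell$ is the loss that one would use if $X$ were observed. We write $p_j(u)=e^{-u}u^j/j!$, $a^{\pm}=\max(\pm a,0)$ and $\ii=\sqrt{-1}$. The letter $C$ denotes constants that may change from line to line.

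\subsection{SIMEX with Gaussian pseudo-errors}

Let $A_i=1$ and $Y_i=\beta_0+\beta_1X_i+\epsilon_i$. POI-SIMEX regresses $Y_i$ on $W_i+\lambda^{1/2}\sigma U_i$, where the $U_i$ are independent $N(0,1)$ variables and $\sigma^2$ is either $E[X]$ or $\bar W$. Call the resulting coefficients $\hat\beta_{0,U}(\lambda)$ and $\hat\beta_{1,U}(\lambda)$. The estimator of \citet{Yang2025} is
\begin{equation}\label{eq:poi}
\lim_{\lambda\downarrow-1}E[\hat\beta_{l,U}(\lambda)\mid\text{data}],\qquad l=0,1.
\end{equation}
For $\lambda<0$ we read $\lambda^{1/2}$ as $\ii|\lambda|^{1/2}$ in the least squares formulas, following \citet{Stefanski1995}.

\begin{proposition}\label{prop:poi}
If $0<\Var[X]<\infty$, $E[\epsilon\mid X]=0$ and $E[\epsilon^2]<\infty$, then almost surely the estimator \eqref{eq:poi} exists for all large $N$ and converges to $(\beta_0,\beta_1)$.
\end{proposition}

\begin{proof}
Let $\mathbf w,\mathbf y,\mathbf u$ be the centred vectors of the $W_i,Y_i,U_i$, and put $\varsigma=\sigma|\lambda|^{1/2}$ and $v=\Var[X]$. Then $\hat\beta_{1,U}(\lambda)=R/Q$, where
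\[
NR=\mathbf y^\top\mathbf w+\ii\varsigma\,\mathbf y^\top\mathbf u,\qquad
NQ=\|\mathbf w\|^2-\varsigma^2\|\mathbf u\|^2+2\ii\varsigma\,\mathbf w^\top\mathbf u .
\]
By the strong law, almost every data sequence satisfies $\|\mathbf w\|^2/N\to v+E[X]$, $\mathbf y^\top\mathbf w/N\to\beta_1v$, $\|\mathbf y\|^2=O(N)$, $\bar W\to E[X]$ and $\bar Y\to E[Y]$. Fix such a sequence. The following statements refer to the distribution of $U$ and are uniform in $\lambda\in[-1,-1/2]$.

In every $L^q$ with $q<\infty$, we have $R\to\beta_1v$ and $Q\to v+(1+\lambda)E[X]\ge v$. By the chi-square tail bound, the event $\mathcal B=\{\re Q<v/2\}$ has probability exponentially small in $N$.

Write $\mathbf w^\top\mathbf u=\|\mathbf w\|\xi$ and $\|\mathbf u\|^2=\xi^2+\chi$, with $\xi\sim N(0,1)$ and $\chi\sim\chi^2_{N-2}$ independent. Their joint density is at most $1$ for $N\ge4$. The map $(\xi,\chi)\mapsto Q$ is injective with Jacobian $2\varsigma^3\|\mathbf w\|/N^2$, so $Q$ has a planar density bounded by $CN^{3/2}$. Hence $E_U|Q|^{-7/4}\le CN^{3/2}$, and H\"older's inequality gives $E_U|R/Q|^{3/2}\le CN^{3/2}$.

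By uniform integrability, $E_U[R/Q]$ exists and is continuous in $\lambda$. By H\"older's inequality again, $E_U[|R/Q|\one_{\mathcal B}]\to0$. Off $\mathcal B$ the denominator is bounded away from zero, and so
\[
E_U[R/Q]\to\frac{\beta_1v}{v+(1+\lambda)E[X]} .
\]
At $\lambda=-1$ the limit is $\beta_1$. Finally, $\bar U$ is independent of $\mathbf u$, so $E_U[\hat\beta_{0,U}(\lambda)]=\bar Y-\bar WE_U[R/Q]$. At $\lambda=-1$ this tends to $\beta_0$.
\end{proof}

Gaussian pseudo-errors correct only the first two moments, which is not enough in other models. Take $Y=\beta X^2+\epsilon$ with $X$ standard exponential. Then $\sigma^2=1$, $E[W^2]=3$, $E[W^4]=75$ and $E[X^2W^2]=30$. The least squares coefficient of $(W+\lambda^{1/2}U)^2$ therefore tends to
\[
\beta\,\frac{30+2\lambda}{75+18\lambda+3\lambda^2},
\]
which equals $7\beta/15$ at $\lambda=-1$. Even the exact extrapolant gives the wrong answer.

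\subsection{SIMEX with binomial thinning}\label{sec:thin}

For $\lambda\ge0$, keep each marker with probability $1/(1+\lambda)$. The thinned count $W_i(\lambda)$ satisfies \eqref{eq:model} with area $A_i/(1+\lambda)$. Thinning thus multiplies the error variance of the observed density by $1+\lambda$ and stays within the Poisson model. The value $\lambda=-1$ corresponds to an infinite area. In this subsection we assume $A_i\le1$, which can be arranged by first thinning any larger core to area one.

The algorithm has an integer level $m\ge2$. We begin by truncating the loss. For a function $\varphi\ge0$ on $(0,\infty)$, put
\[
\varphi_m(x)=\min\Big\{mx,\ (m-x)^+,\ \inf_{x'>0}\big[\varphi(x')+m|x-x'|\big]\Big\},\qquad x\ge0,
\]
and define $\ell_m=(\ell^+)_m-(\ell^-)_m$, the operation acting on $x$ alone. Then $|\ell_m|\le m$, the function $\ell_m$ is $2m$-Lipschitz in $x$, and it vanishes for $x\ge m$.

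In the \emph{simulation step}, we evaluate the loss at the thinned count, on the scale of a core of area $m^4$. The average over all thinnings is a finite sum:
\[
g_i(\lambda)=E\big[\ell_m(D_i,W_i(\lambda)/m^4;\theta)\mid\text{data}\big]
=\sum_{j=0}^{W_i}\ell_m(D_i,j/m^4;\theta)\binom{W_i}{j}\frac{\lambda^{W_i-j}}{(1+\lambda)^{W_i}} .
\]

In the \emph{extrapolation step}, let $k=m^5$ and $n=\lceil4m^9/A_i\rceil$, and let $\mathsf T_n$ denote the Taylor polynomial of degree $n-1$ at $\lambda=0$. The extrapolant is the polynomial
\[
\mathcal Pg_i(\lambda)=(1+\lambda)^k\,\mathsf T_n\big[(1+\lambda)^{-k}g_i(\lambda)\big].
\]
We evaluate it at the value of $\lambda$ that corresponds to area $m^4$:
\[
\hat\ell_{i,m}(\theta)=\mathcal Pg_i(-1+A_i/m^4).
\]
The factor $(1+\lambda)^k$ serves to make the bias bound below independent of $A_i$.

In the \emph{estimation step}, let $\Theta_m\subset\Theta$ be a finite $1/m$-net, and put
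\[
\nu_{i,m}=e^{-20m^9/A_i},\qquad S_{N,m}=\sum_{i=1}^N\nu_{i,m},\qquad
\hat L_{N,m}(\theta)=\frac1{S_{N,m}}\sum_{i=1}^N\nu_{i,m}\hat\ell_{i,m}(\theta).
\]
Let $m_N$ be the largest $m\ge2$ with $S_{N,m}\ge m^6|\Theta_m|$, and let $m_N=2$ if there is none. The \emph{thinning SIMEX estimator} $\hat\theta_N$ minimizes $\hat L_{N,m_N}$ over $\Theta_{m_N}$. None of these choices depends on the distribution of the data, and no error variance has to be estimated.

\begin{proposition}\label{prop:extrap}
For all $i$, all $m\ge2$ and all $\theta$,
\[
|\hat\ell_{i,m}(\theta)|\le m\,e^{10m^9/A_i},\qquad
\Big|E[\hat\ell_{i,m}(\theta)\mid D_i,X_i]-\ell_m(D_i,X_i;\theta)\Big|\le5m^{-1/2}.
\]
\end{proposition}

\begin{proof}
Condition on $(D_i,X_i)$ and drop the index $i$. Put $t=1+\lambda$, $\delta=A/m^4\le1/16$ and $f_j=\ell_m(D,j/m^4;\theta)$. Then $|f_j|\le m$, and $f_j=0$ for $j\ge k$. For complex $|\lambda|\le1/4$,
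\begin{equation}\label{eq:gbound}
|g(\lambda)|\le m(4/3)^W\,2^k\sum_{j=0}^W\binom Wj2^{-j}4^{-(W-j)}=2^km .
\end{equation}
By Cauchy's estimate, the $l$th Taylor coefficient of $t^{-k}g$ has modulus at most $m(8/3)^k4^l$. Thus $|\hat\ell|\le m(8\delta/3)^k4^n$. Since $n\le5m^9/A$, the first claim follows.

The bound \eqref{eq:gbound} does not depend on $W$, so expectation commutes with $\mathcal P$. Therefore $E[\hat\ell]=\mathcal P\mu(\delta-1)$, where
\[
\mu(\lambda)=E[g(\lambda)]=\sum_{j<k}f_j\,p_j(AX/t).
\]
The right side is analytic for $\re t>0$. There $|p_j(u/t)|=p_j(u\re(1/t))\,(|t|/\re t)^j$ for $u>0$, so $\psi=t^{-k}\mu$ satisfies
\[
|\psi(\lambda)|\le m\,|t|^{-1}(\re t)^{1-k}.
\]
With $\lambda_0=\delta-1$, the Taylor remainder is
\[
\psi(\lambda_0)-\mathsf T_n\psi(\lambda_0)=\frac1{2\pi\ii}\oint\frac{\psi(\lambda)}{\lambda-\lambda_0}\Big(\frac{\lambda_0}{\lambda}\Big)^nd\lambda ,
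\]
where the contour surrounds $0$ and $\lambda_0$. The integrand is $O(|t|^{-2})$ at infinity in $\re t\ge\delta/2$, so the contour can be moved to the line $\re t=\delta/2$. On this line,
\[
|\lambda-\lambda_0|=|t|,\qquad \Big|\frac{\lambda_0}\lambda\Big|\le\frac{1-\delta}{1-\delta/2}\le e^{-\delta/2},\qquad \int\frac{|dt|}{|t|^2}=\frac{2\pi}\delta .
\]
Multiplying the remainder by $\delta^k$ and using $n\delta\ge4k$, we obtain
\[
|\mu(\lambda_0)-\mathcal P\mu(\lambda_0)|\le m\,2^{k-1}e^{-n\delta/2}\le me^{-k}\le m^{-1/2}.
\]

Finally, $\mu(\lambda_0)=E[\ell_m(D,\Pi/m^4;\theta)]$, where $\Pi$ is Poisson with mean $u=m^4X$. The map $y\mapsto\ell_m(D,y^2;\theta)$ is $4m^{3/2}$-Lipschitz, and $E(\sqrt\Pi-\sqrt u)^2\le E(\Pi-u)^2/u=1$. Hence $|\mu(\lambda_0)-\ell_m(D,X;\theta)|\le4m^{-1/2}$.
\end{proof}

\section{Consistency of the thinning SIMEX estimator in general regression models}\label{sec3}

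Conditions (C1)--(C3) below are the usual ones for strong consistency with error-free data \citep{Jennrich1969}, together with continuity of the loss in $x$. They involve neither the surrogate nor the extrapolant.

The converse statements use a consequence of the theorem of \citet{Kakutani1948}. If $P_i$ and $P_i'$ are mutually absolutely continuous and their total variation distances are summable, then $\prod_iP_i$ and $\prod_iP_i'$ are mutually absolutely continuous. In that case no estimator can converge in probability to different constants under the two products.

\begin{theorem}\label{thm:main}
Consider the following conditions:

\noindent(C1) $\Theta$ is compact, and $\ell$ is measurable in $D$ and continuous in $(x,\theta)\in(0,\infty)\times\Theta$.\\
(C2) $E[\sup_{\theta\in\Theta}|\ell(D,X;\theta)|]<\infty$.\\
(C3) $\theta_0$ is the unique minimizer of $L$ on $\Theta$.\\
(A) $\sum_{i=1}^\infty e^{-c/A_i}=\infty$ for every $c>0$.

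\noindent(a) Under (C1)--(C3) and (A), $\hat\theta_N\to\theta_0$ almost surely.

\noindent(b) If (A) fails, there is a correctly specified binary regression model satisfying (C1)--(C3) in which no estimator is consistent, even when the distribution of $X$ is known.
\end{theorem}

Condition (A) holds if $A_i$ does not tend to zero, and also if $A_i\log i\to\infty$. It fails for $A_i=1/\log(i+1)$. Replacing $A_i$ by $\min(A_i,1)$ does not affect it.

\begin{proof}
(a) Fix $(D,x)$ and let $M=\sup_\theta|\ell(D,x;\theta)|$. In the definition of $(\ell^\pm)_m$, the infimum may be restricted to $|x'-x|\le M/m$, and the other two entries of the minimum exceed $M$ for large $m$. Uniform continuity on compact sets gives $\sup_\theta|\ell_m-\ell|\to0$ at $(D,x)$. Since $|\ell_m-\ell|\le|\ell|$, dominated convergence gives
\begin{equation}\label{eq:trunc}
\eta_m:=E\big[\sup_\theta|\ell_m(D,X;\theta)-\ell(D,X;\theta)|\big]\to0 .
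\end{equation}
By Proposition~\ref{prop:extrap}, $|E[\hat L_{N,m}(\theta)]-L(\theta)|\le5m^{-1/2}+\eta_m$ for all $N$ and $\theta$.

The same proposition gives $\Var[\nu_{i,m}\hat\ell_{i,m}(\theta)]\le m^2\nu_{i,m}$. By (A), there is a first index $N_m$ with $S_{N_m,m}\ge m^6|\Theta_m|$. The maximal inequality of \citet{Hajek1955} yields, for each $\theta$,
\begin{align*}
P\Big(\sup_{N\ge N_m}\big|\hat L_{N,m}(\theta)-E[\hat L_{N,m}(\theta)]\big|>\frac1m\Big)
&\le m^4\Big(\frac1{S_{N_m,m}}+\sum_{i>N_m}\frac{\nu_{i,m}}{S_{i,m}^2}\Big)\\
&\le\frac{2m^4}{S_{N_m,m}}\le\frac2{m^2|\Theta_m|}.
\end{align*}
These probabilities are summable over $\theta\in\Theta_m$ and $m$. Also $m_N\ge m$ once $N\ge N_m$, so $m_N\to\infty$, and $N\ge N_{m_N}$ for large $N$. The Borel--Cantelli lemma now gives
\begin{equation}\label{eq:unif}
\max_{\theta\in\Theta_{m_N}}|\hat L_{N,m_N}(\theta)-L(\theta)|\to0\quad\text{a.s.}
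\end{equation}
By (C1) and (C2), $L$ is continuous, so $\min_{\Theta_m}L\to L(\theta_0)$. Hence $L(\hat\theta_N)\to L(\theta_0)$ almost surely. Compactness and (C3) give $\hat\theta_N\to\theta_0$.

(b) Suppose that $\sum_ie^{-c/A_i}<\infty$. Then the $A_i$ are bounded. On $\re s>0$, let
\[
\Phi(s)=e^{-2c/s}\frac{s^2}{(1+s)^4},\qquad\text{so that}\qquad
|\Phi(s)|+|\Phi'(s)|\le\frac{Ce^{-2c\re(1/s)}}{|1+s|^2}.
\]
By the Paley--Wiener theorem, $\Phi$ is the Laplace transform of a function $h\ne0$ with $h(x)$ and $xh(x)$ in $L^2(0,\infty)$. In particular, $h$ is integrable. It is real because $\Phi$ is real on the real axis, and continuous because the inversion integral converges absolutely.

Let $X$ have density $(|h(x)|+e^{-x})/C_0$, where $C_0$ is the normalizing constant. Put $b(x)=h(x)/(|h(x)|+e^{-x})$, and let
\[
P_\theta(Y=1\mid X)=\{1+\theta b(X)\}/2,\qquad|\theta|\le1/2 .
\]
The loss $(2Y-1-\theta b(x))^2$ satisfies (C1)--(C3). For a core of area $A$, the probabilities of $\{Y=y,W=w\}$ under $\theta$ and under $0$ differ by $\pm\theta q_w/(2C_0)$, where
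\[
q_w=\int_0^\infty p_w(Ax)h(x)\,dx,\qquad\sum_wq_wz^w=\Phi(A(1-z)).
\]
If $|z|<1$ and $s=A(1-z)$, then $\re(1/s)\ge1/(2A)$. This power series and its derivative are therefore bounded by $Ce^{-c/A}$ in the unit disc. The Cauchy--Schwarz inequality and Parseval's identity give
\[
\sum_w|q_w|\le|q_0|+2\Big(\sum_ww^2q_w^2\Big)^{1/2}\le Ce^{-c/A}.
\]
All cell probabilities are positive, and the total variation distances are summable over the subjects. Kakutani's theorem completes the proof.
\end{proof}

Theorem~\ref{thm:main} applies to nonlinear least squares, generalized linear models, quantile regression and censored parametric survival models, whenever the error-free loss is dominated and identifies the parameter. The covariate may enter through any continuous transformation, such as $\log X$.

The Cox partial likelihood is not an average of losses, but it is built from such averages. Let $D=(T,\Delta,Z)$, with follow-up time $T\in[0,\tau]$ and event indicator $\Delta$, and let $V=(X,Z)$. Suppose that the hazard is $h_0(t)e^{\theta_0^\top V}$, with $\theta_0$ in the compact set $\Theta$, and that censoring is independent of the event time given $V$. In particular, censoring may depend on the true covariate.

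Apply the construction of $\hat L_{N,m_N}$ to the two functions $\one\{T\ge t\}e^{\theta^\top V}$ and $\Delta\theta^\top V$. For both, use the grid $\{0,\tau/m,\dots,\tau\}\times\Theta_m$ in place of $\Theta_m$. Call the results $\hat s(t,\theta)$ and $\hat a(\theta)$, and let $T_i'$ be the largest grid time not exceeding $T_i$.

\begin{corollary}\label{cor:cox}
Assume (A), $E\|V\|<\infty$, $E[\sup_\Theta e^{\theta^\top V}]<\infty$, $P(\Delta=1)>0$ and $P(T=\tau)>0$. Assume also that the distribution of $V$ given $T=\tau$ is not carried by a hyperplane. Then the minimizer over $\Theta_{m_N}$ of
\[
\frac1N\sum_{i=1}^N\Delta_i\log\hat s(T_i',\theta)-\hat a(\theta)
\]
is almost surely defined for large $N$ and converges to $\theta_0$.
\end{corollary}

\begin{proof}
Let $s(t,\theta)=E[\one\{T\ge t\}e^{\theta^\top V}]$, which is bounded above and away from zero. Truncation commutes with multiplication by $\one\{T\ge t\}$, so \eqref{eq:trunc} holds with the supremum taken over $(t,\theta)$. The derivation of \eqref{eq:unif} from \eqref{eq:trunc} did not use continuity in the parameter. Hence $\hat s-s$ and $\hat a-E[\Delta\theta^\top V]$ tend to zero almost surely, uniformly on the grids.

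At level $m$ we have $|s(T_i',\theta)-s(T_i,\theta)|\le e_m(T_i)$, where
\[
e_m(t)=E\big[\one\{t-\tau/m\le T<t\}\sup_\Theta e^{\theta^\top V}\big].
\]
These bounded functions decrease to zero, so the strong law gives $N^{-1}\sum_ie_{m_N}(T_i)\to0$. By the uniform strong law, the criterion converges almost surely, uniformly on the grids, to the continuous function
\[
L^*(\theta)=E[\Delta\{\log s(T,\theta)-\theta^\top V\}].
\]
Let $Q_{t,\theta}$ be the distribution of $V$ given $T\ge t$, tilted by $e^{\theta^\top V}$. The form of the hazard gives
\[
L^*(\theta)-L^*(\theta_0)=\int_0^\tau\mathrm{KL}(Q_{t,\theta_0}\,\|\,Q_{t,\theta})\,s(t,\theta_0)h_0(t)\,dt ,
\]
which is positive for $\theta\ne\theta_0$. The conclusion follows as in Theorem~\ref{thm:main}.
\end{proof}

Linear regression tolerates much smaller areas, because its extrapolant is known. Given the data, the thinned density $(1+\lambda)W_i(\lambda)/A_i$ has mean $W_i/A_i$ and second moment $(W_i^2+\lambda W_i)/A_i^2$. The averaged least squares criterion is thus linear in $\lambda$. Extrapolation to $\lambda=-1$ replaces $X_i$ by $W_i/A_i$ and $X_i^2$ by $W_i(W_i-1)/A_i^2$ in the normal equations. This is a corrected score, as in \citet{Li2004}. Let $\hat\beta_N$ solve these equations when subject $i$ has weight $\nu_i=\min(A_i,1)^2$.

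\begin{theorem}\label{thm:linear}
Let $Y=\beta_0+\beta_XX+\beta_Z^\top Z+\epsilon$, where $E[\epsilon\mid X,Z]=0$ and $(X,Z)$ has a nonsingular covariance matrix. Suppose that $(X,Y,Z)$ has finite moments of some order greater than two; order two suffices if $\inf_iA_i>0$. If
\[
\sum_{i=1}^\infty\min(A_i,1)^2=\infty,
\]
then $\hat\beta_N$ is strongly consistent. If the series converges, no estimator of $\beta_X$ is consistent throughout this model.
\end{theorem}

\begin{proof}
Let $S_N=\sum_{i\le N}\nu_i\to\infty$. Then $\sum_i\nu_i/S_i^q<\infty$ for every $q>1$. We use the following strong law \citep{Chow1997}: for independent centred $\xi_i$ and $1<q\le2$, the condition $\sum_iE|\xi_i|^q/S_i^q<\infty$ implies $S_N^{-1}\sum_{i\le N}\xi_i\to0$ almost surely.

Since $\nu_i^q\le\nu_i$, the weighted averages of products of two entries of $(1,X_i,Y_i,Z_i)$ converge almost surely to their expectations. If the weights are bounded away from zero, integrability of these products is enough \citep{Jamison1965}.

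Now condition on all $(X_i,Y_i,Z_i)$, and put $R_i=1+X_i+|Y_i|+\|Z_i\|$. Each corrected product is conditionally unbiased. Since
\[
\Var[W/A\mid X]=X/A,\qquad\Var[W(W-1)/A^2\mid X]=4X^3/A+2X^2/A^2,
\]
its conditional variance after weighting is at most $C\nu_iR_i^2(1+\nu_i^{1/2}R_i)$. By the previous paragraph, $\nu_iR_i^2=O(S_i)$ almost surely. Also $\sum_i\nu_iR_i^2/S_i^{3/2}$ has finite expectation. The strong law with $q=2$ therefore applies conditionally. The corrected normal equations converge to the population ones, which proves consistency.

For the converse, let $X=3\pm a$ with equal probabilities. Let $Y$ be binary with
\[
E[Y\mid X]=\frac12+\frac{X-3}{4a^2},
\]
and let $Z$ be independent of $(X,Y)$. The choices $a=1$ and $a=2$ give different slopes, but the same values of $P(Y=y)$ and $E[X\one\{Y=y\}]$. For small $A$, the probabilities of $\{Y=y,W=w\}$ with $w\le1$ then agree up to $O(A^2)$, and $P(W\ge2)=O(A^2)$. The total variation distances are summable when the series converges, and Kakutani's theorem applies.
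\end{proof}

\section{Example: Rates of Convergence in Logistic Regression}\label{sec4}

The estimator of Theorem~\ref{thm:main} uses nothing about the model except its loss. In a parametric model one can fit the exact extrapolant instead. We do this for
\[
P(Y=1\mid X)=\frac1{1+e^{-\alpha-\beta X}},\qquad A_i=1 .
\]
A common area $A$ reduces to this case on replacing $X$ by $AX$ and $\beta$ by $\beta/A$. Let $\theta=(\alpha,\beta)$ lie in a compact set $\Theta$. Fix $r\ge0$ and $K>1$, and let the distribution $F$ of $X$ lie in
\[
\mathcal F=\Big\{F:\int e^{rx}\,dF(x)\le K\Big\}.
\]
When $r=0$, this is no restriction.

Write $\pi_{yw}(\theta,F)=P(Y=y,W=w)$, and let $\hat\pi_{yw}$ be the observed proportions. With $z=\lambda/(1+\lambda)$, the thinned count $W_i(\lambda)$ is zero with conditional probability $z^{W_i}$. The average proportion of subjects with response $y$ and thinned count zero is therefore $\sum_w\hat\pi_{yw}z^w$. Its population version $G_y(z)=\sum_w\pi_{yw}z^w$ is given by
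\begin{equation}\label{eq:curves}
G_1(z)=\Lambda(1-z),\qquad G_0(z)=e^{-\alpha}\Lambda(1+\beta-z),\qquad\Lambda(s)=E[Ye^{-sX}].
\end{equation}
We fit these two curves by least squares on the circles $|z|=\rho_y(\beta)$, where $\rho_1(\beta)^2=1+r+\beta^-$ and $\rho_0(\beta)^2=1+r+\beta^+$. That is, $(\tilde\theta_N,\tilde F_N)$ minimizes
\[
Q_N(\theta,F)=\sum_{y=0}^1\sum_{w=0}^\infty\{\hat\pi_{yw}-\pi_{yw}(\theta,F)\}^2\rho_y(\beta)^{2w}
\]
over $\Theta\times\mathcal F$, to within $1/N$.

The rate depends on two discs in the half-plane $\mathbb H=\{\re s>-r\}$:
\[
\mathbb D_1=\big\{|s-1|<\sqrt{1+r}\big\},\qquad\mathbb D_0=\big\{\big|s-1-|\beta|\big|<\sqrt{1+r+|\beta|}\big\}.
\]
They overlap exactly when $|\beta|<1+2\sqrt{1+r}$. Let $\omega(s)$ be their harmonic measure in $\mathbb H$, that is, the probability that planar Brownian motion started at $s$ reaches one of the closed discs before leaving $\mathbb H$. Put
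\[
\gamma=\min_{1\le s\le1+|\beta|}\omega(s)\in(0,1].
\]
By the maximum principle, $\gamma<1$ exactly when $|\beta|>1+2\sqrt{1+r}$. For $r=0$ the threshold is $3$.

\begin{theorem}\label{thm:logit}
(a) Let the true values $(\theta_N,F_N)\in\Theta\times\mathcal F$ converge to $(\theta,F)\in\Theta\times\mathcal F$, weakly in the second entry, with $F$ nondegenerate. Then $\tilde\theta_N-\theta_N=O_p(N^{-c/2})$ for every $c<\gamma$. If $|\beta|<1+2\sqrt{1+r}$, then $\tilde\theta_N-\theta_N=O_p(N^{-1/2})$.

(b) Let $\theta$ be interior to $\Theta$, with $|\beta|>1+2\sqrt{1+r}$. Let $F$ have the density $C_re^{-rx}(1+x)^{-2}$, and suppose that $K>C_r$. For every $c\in(\gamma,1)$, there is a sequence $(\theta_N,F_N)\to(\theta,F)$ in $\Theta\times\mathcal F$ with $|\beta_N-\beta|=N^{-c/2}$ for large $N$, such that the total variation distance between the two distributions of the sample tends to zero. Consequently, under one of the two, any estimator misses the slope by at least $N^{-c/2}/2$ with probability at least $1/2-o(1)$.
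\end{theorem}

\begin{proof}
Exchanging the two responses changes the sign of $\theta$, so we may take $\beta\ge0$. We use the two-constants theorem, the extended maximum principle and the Riesz decomposition, as given in \citet{Ransford1995}.

For small $\kappa>0$, let $\omega_\kappa^-$ be the harmonic measure obtained by reducing both radii by $2\kappa$ and moving the boundary line right by $\kappa$. Let $\omega_\kappa^+$ be obtained by increasing both radii by $\kappa$ and moving the line left by $2\kappa$. A Brownian path almost surely avoids the point $-r$, and it crosses a line or circle immediately after first touching it. Hence $\omega_\kappa^\pm\to\omega$ pointwise in $\mathbb H$ as $\kappa\downarrow0$. The convergence is monotone, so it is locally uniform by Dini's theorem.

\medskip\noindent\emph{Part (a), reduction.} At the true values,
\[
E[Q_N(\theta_N,F_N)]\le\frac1N\sum_yE\big[\one\{Y=y\}e^{(\rho_y(\beta_N)^2-1)X}\big]\le\frac{2Ke^{|\alpha_N|}}N .
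\]
By Markov's inequality and the triangle inequality, it suffices to prove the stated rates for every deterministic sequence $(\tilde\theta_N,\tilde F_N)$ in $\Theta\times\mathcal F$ that satisfies
\begin{equation}\label{eq:close}
\sum_{y,w}\{\pi_{yw}(\tilde\theta_N,\tilde F_N)-\pi_{yw}(\theta_N,F_N)\}^2\min\{\rho_y(\tilde\beta_N),\rho_y(\beta_N)\}^{2w}=O(1/N).
\end{equation}
In doing so we may pass to subsequences.

By \eqref{eq:close}, the fitted cell probabilities converge to those of $(\theta,F)$. The Laplace transforms of $\tilde F_N$ then converge on $(0,1]$ to that of $F$, so $\tilde F_N\to F$ weakly. By uniqueness of Laplace transforms, any limit point of $\tilde\theta_N$ gives the same regression function as $\theta$, $F$-almost everywhere. Since $F$ is nondegenerate, $\tilde\theta_N\to\theta$.

Let $\Lambda_N$ and $\tilde\Lambda_N$ be the transforms in \eqref{eq:curves} for the true and the fitted values. Both are bounded by $K$ on $\mathbb H$. We may assume that $\varepsilon_N=\|\tilde\theta_N-\theta_N\|>0$ and that $(\tilde\theta_N-\theta_N)/\varepsilon_N$ tends to a unit vector $(a_1,a_2)$. Put
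\[
u_N=\tilde\Lambda_N-\Lambda_N,\qquad
v_N(s)=\frac{e^{\tilde\alpha_N-\alpha_N}\Lambda_N(s+\beta_N-\tilde\beta_N)-\Lambda_N(s)}{\varepsilon_N}.
\]
For large $N$, the $v_N$ are uniformly bounded on each half-plane $\re s\ge-r+\kappa$. They converge locally uniformly to $v=a_1\Lambda-a_2\Lambda'$. Since $v(s)=E[Y(a_1+a_2X)e^{-sX}]$ and $F$ is nondegenerate, $v$ is not identically zero. By \eqref{eq:curves}, \eqref{eq:close} and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:twodiscs}
u_N=O(N^{-1/2})\ \text{ in }\mathbb D_1,\qquad u_N-\varepsilon_Nv_N=O(N^{-1/2})\ \text{ in }\mathbb D_0,
\end{equation}
locally uniformly.

\medskip\noindent\emph{Part (a), rates.} If the discs overlap, evaluate \eqref{eq:twodiscs} at a common point where $v\ne0$. This gives $\varepsilon_N=O(N^{-1/2})$.

In general, consider the Wronskian $J_N=u_N'v_N-u_Nv_N'$. It does not change when $u_N$ is replaced by $u_N-\varepsilon_Nv_N$. By \eqref{eq:twodiscs} and Cauchy's estimate, it is $O(N^{-1/2})$ locally uniformly in \emph{both} discs. It is also uniformly bounded on $\re s\ge-r+\kappa$. The two-constants theorem gives
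\[
|J_N(s)|\le C_\kappa N^{-\omega_\kappa^-(s)/2}.
\]
Let $c<\gamma$. The open set $\{\omega>c\}$ contains the segment $[1,1+\beta]$. It therefore contains a polygonal path from a point of $\mathbb D_1$ to a point of $\mathbb D_0$ that avoids the zeros of $v$. Choose $\kappa$ so that $\omega_\kappa^->c$ on this path. Along the path,
\[
(u_N/v_N)'=J_N/v_N^2=O(N^{-c/2}).
\]
By \eqref{eq:twodiscs}, $u_N/v_N$ is $O(N^{-1/2})$ at the start and $\varepsilon_N+O(N^{-1/2})$ at the end. Integration gives $\varepsilon_N=O(N^{-c/2})$.

\medskip\noindent\emph{Part (b), a contour separating the discs.} Fix $c_1\in(\gamma,c)$. Let $s_*\in(1,1+\beta)$ satisfy $\omega(s_*)=\gamma$, and let $\Omega$ be the component of $\{\omega<c_1\}$ that contains $s_*$. The closure of $\Omega$ contains a point of the line $\re s=-r$ other than $-r$. Otherwise the extended maximum principle would give $\omega=c_1$ on $\Omega$. Now $\omega$ tends to zero at all such points and at infinity, so $\Omega$ contains all large real numbers.

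Join a large real number to $s_*$ by a polygonal path in $\Omega$. Since $\omega(\bar s)=\omega(s)$, we may fold the path into the closed upper half-plane. Returning along its mirror image gives a closed curve $\Gamma\subset\{\omega<c_1\}$. This curve avoids the closed discs. Its winding number is $1$ about $\mathbb D_0$ and $0$ about $\mathbb D_1$. Fix $\kappa<1/4$ so small that $\omega_\kappa^+<c_1$ on $\Gamma$. Then $\Gamma$ also avoids the enlarged closed discs.

\medskip\noindent\emph{Part (b), interpolation.} By the Riesz decomposition, $\omega_\kappa^+$ is the Green potential, in the enlarged half-plane, of a finite positive measure on the two enlarged circles. Approximate this measure weakly by measures made of atoms of mass $1/n$. Let $B_n(s)$ be the Blaschke product of the enlarged half-plane with zeros at these atoms, divided by $s+r+1$. Then
\[
|B_n(s)|\le|s+r+1|^{-1},\qquad-n^{-1}\log|B_n|\to\omega_\kappa^+,
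\]
the convergence being locally uniform off the circles. For large $n$ we thus have $|B_n|\ge e^{-c_1n}$ on $\Gamma$. The maximum principle, applied on slightly larger circles, gives $|B_n|\le e^{-n+o(n)}$ on the enlarged discs.

Let $n=\lceil\frac12\log N\rceil$, $\varepsilon=N^{-c/2}$ and $\phi(s)=\Lambda(s-\varepsilon)-\Lambda(s)$. For large $N$, $\phi$ is analytic on a half-plane containing $\Gamma$, and it is $O(\varepsilon)$ on $\Gamma$. Following Hermite's interpolation formula \citep{Walsh1969}, define
\[
\Psi(s)=\frac1{2\pi\ii}\oint_\Gamma\frac{B_n(\zeta)-B_n(s)}{B_n(\zeta)(\zeta-s)}\,\phi(\zeta)\,d\zeta .
\]
This function is analytic on the enlarged half-plane. Split the numerator into its two terms. By Cauchy's formula, the first contributes $\phi(s)$ where the winding number is $1$, and nothing where it is $0$. The second has modulus at most $C\varepsilon e^{c_1n}|B_n(s)|/\mathrm{dist}(s,\Gamma)$. Since $\varepsilon e^{c_1n}=O(N^{-(c-c_1)/2})$, we obtain
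\begin{equation}\label{eq:interp}
\Psi=o(N^{-1/2})\ \text{ on the enlarged }\mathbb D_1,\qquad\Psi-\phi=o(N^{-1/2})\ \text{ on the enlarged }\mathbb D_0 .
\end{equation}
The same estimate gives $|\Psi(s)|\le o(1)\,|s+r+1|^{-2}$ on the line $\re s=-r-\kappa$, and for large $|s|$ to its right. Inversion along that line shows that $\Psi$ is the Laplace transform of a function $h_N$ with
\[
|h_N(x)|\le o(1)\,e^{-(r+\kappa)x}.
\]
Replacing $h_N$ by its real part preserves \eqref{eq:interp}, by symmetry about the real axis.

\medskip\noindent\emph{Part (b), the alternative.} Let $f_1(x)\,dx=P(Y=1,X\in dx)$ under $(\theta,F)$. Then $f_1(x)\ge C^{-1}e^{-rx}(1+x)^{-2}$, so $h_N/f_1\to0$ uniformly. Give the events $Y=1$ and $Y=0$ the densities
\[
f_1+h_N\qquad\text{and}\qquad e^{-\alpha-(\beta+\varepsilon)x}(f_1+h_N).
\]
After normalization, this is a logistic model with $\theta_N=(\alpha,\beta+\varepsilon)$. Its covariate distribution $F_N$ tends to $F$ and belongs to $\mathcal F$ for large $N$.

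Before normalization, the curves $G_1$ and $G_0$ change by
\[
\Psi(1-z)\qquad\text{and}\qquad e^{-\alpha}(\Psi-\phi)(1+\beta+\varepsilon-z).
\]
Write $\rho_y=\rho_y(\beta)$. By \eqref{eq:interp} and Cauchy's estimate, $\pi_{yw}$ changes by at most $o(N^{-1/2})(\rho_y+\kappa/2)^{-w}$. On the other hand, Jensen's inequality for the gamma distribution gives
\[
\pi_{yw}(\theta,F)\ge\frac1C\int_0^\infty\frac{x^we^{-\rho_y^2x}}{w!\,(1+x)^2}\,dx\ge\frac{\rho_y^{-2w}}{C(w+2)^2}.
\]
The squared changes, divided by $\pi_{yw}(\theta,F)$, therefore sum to $o(1/N)$. The normalizing constant is $1+o(N^{-1/2})$. So the chi-square divergence for one subject is $o(1/N)$, and the total variation distance for $N$ subjects tends to zero.
\end{proof}

\section{Conclusion}\label{sec5}

With binomial thinning as its simulation step, SIMEX is strongly consistent for a Poisson covariate under the classical error-free conditions, for any continuous loss and in the Cox model. The conditions on the areas in Theorems~\ref{thm:main} and~\ref{thm:linear} cannot be weakened by any estimator in the classes considered there. In logistic regression the best local minimax exponent is $\gamma/2$, which falls below $1/2$ for large slopes.

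Unlike classical SIMEX, the general estimator extrapolates the criterion before minimizing it. Its tuning was chosen to cover all distributions at once. With equal areas, $m_N$ grows only like $(\log N)^{1/9}$, and we make no claim about its finite-sample behaviour. Practical tuning, the optimal rate in the Cox model, and the attainability of the exact root-$N$ rate at $|\beta|=1+2\sqrt{1+r}$ remain open.

\end{document}
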